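\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\Norms}{\mathcal N}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Exact separation of families of sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremal principle of Cuong, Kruger and Thao for families of closed sets produces normals which are aligned with certain primal vectors up to a factor $\tau<1$. We study the endpoint $\tau=1$. In every Banach space it is reached after an arbitrarily small change of the norm, with true normals computed at true nearest points. The normals are Fr\'echet normals if the space is Asplund. The original principle is a corollary. No change of the norm is needed in asymptotically smooth reflexive spaces with the Kadec--Klee property, such as Hilbert spaces and $L^p$, $1<p<\infty$. There the stationarity assumption can be weakened, and for smooth norms a converse holds. Reflexivity and the Kadec--Klee property are necessary for the exact principle to hold in a given norm.
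\end{abstract}

\noindent\textbf{Keywords:} extremal principle; stationarity; separation; nearest points; renorming

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B03; 46B20; 41A65

\section{Introduction and preliminaries}

This paper sharpens the \emph{extremal principle}, the nonconvex substitute for the separation theorem due to Kruger \& Mordukhovich \cite{KM}. Its conventional form deals with closed sets which can be pushed apart by small translations. Mordukhovich \& Shao \cite{MS} proved that its Fr\'echet version characterizes Asplund spaces, and Kruger \cite{Kru} showed that the conclusion is equivalent to approximate stationarity. Translations were replaced by set-valued deformations in \cite{MTZ}, and by arbitrary families of sets in Cuong, Kruger \& Thao \cite{CKT}. Applications of the last model are given in \cite{CKT2}. We recall the model, with $n>1$ throughout.

\begin{definition}[Extremality and stationarity \cite{CKT}]\label{D1}
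Let $\Xi_1,\ldots,\Xi_n$ be families of subsets of a normed space $X$, $\Omega_1,\ldots,\Omega_n\subset X$ and $\bx\in X$. One calls $\{\Xi_1,\ldots,\Xi_n\}$
\begin{enumerate}
\item \emph{extremal} at $\bx$ if, for some $\rho\in(0,+\infty]$, one can choose $A_i\in\Xi_i$ with no common point in $B_\rho(\bx)$ and with $\max_id(\bx,A_i)$ arbitrarily small;
\item \emph{approximately stationary} at $\bx$ with respect to $\{\Omega_1,\ldots,\Omega_n\}$ if every $\eps>0$ admits $\rho\in(0,\eps)$, $\bx_i\in\Omega_i\cap B_\eps(\bx)$ and $A_i\in\Xi_i$ with $\max_id(\bx_i,A_i)<\eps\rho$ and $\bigcap_i(A_i-\bx_i)\cap\rho\B=\emptyset$.
\end{enumerate}
\end{definition}

Property (i) implies (ii) with $\Omega_i=\{\bx\}$. The main result of \cite{CKT} uses the Clarke and Fr\'echet normal cones $N^C$ and $N^F$.

\begin{theorem}[{\cite[Theorem 3.4]{CKT}}]\label{T0}
Suppose that $X$ is Banach, all members of the families are closed, and Definition~\ref{D1}\,{\rm(ii)} holds. Given $\eps>0$ and $\tau\in(0,1)$, one can find
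\begin{equation}\label{data}
\bx_i\in\Omega_i\cap B_\eps(\bx),\quad A_i\in\Xi_i,\quad x_i\in A_i\cap B_\eps(\bx),\quad x\in\eps\B
\end{equation}
and $x_i^*\in N^C_{A_i}(x_i)$ $(i=1,\ldots,n)$ satisfying
\begin{gather}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^n\|x_i^*\|=1,\label{euler}\\
\sum_{i=1}^n\ang{x_i^*,x+\bx_i-x_i}>\tau\max_{1\le i\le n}\|x+\bx_i-x_i\|.\label{tau}
\end{gather}
In an Asplund space one can take $x_i^*\in N^F_{A_i}(x_i)$.
\end{theorem}

The alignment condition \eqref{tau} goes back to Zheng \& Ng \cite{ZN}. When arbitrary translations are allowed, it can be arranged once \eqref{euler} is known \cite[Remark 1.1]{CKT3}. For general families it is a real restriction. For instance, let both $\Xi_1$ and $\Xi_2$ consist of the same hyperplane through $\bx=0$, and $\Omega_i=\{0\}$. Then \eqref{euler} can be met, but together with \eqref{tau} it forces $\tau<\eps$.

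The general separation theorems in \cite{ZN,BK,CKT}, and their later extensions to product norms \cite{CK} and to sequences \cite{CK2,CKT3}, all lose something at this point. Either \eqref{tau} becomes an equality with $\tau=1$ while $x_i^*$ is only close to the Clarke cone, or $\tau<1$; see \cite[Theorem 1.3]{CKT3}. Exact statements of a different kind are known under compactness assumptions \cite{ZYZ}. For a single closed set, the theorem of Lau \cite{Lau} and Konyagin \cite{Kon} says that points with a nearest point are always dense precisely in reflexive spaces with the Kadec--Klee property; see also \cite{BF,BG}. Density is not enough here, because one point $x$ must serve several sets and must lie in the thin set where their distances are equal.

We remove both losses, with no assumption on the sets beyond closedness.
\begin{itemize}
\item Under the assumptions of Theorem~\ref{T0}, there is a norm, arbitrarily close to the given one and independent of $\eps$, in which \eqref{tau} holds as an equality with $\tau=1$. Moreover, each nonzero normal is computed at a nearest point of $A_i$ to $x+\bx_i$ (Theorem~\ref{T1}). This implies both parts of Theorem~\ref{T0}.
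\item In asymptotically smooth reflexive spaces with the Kadec--Klee property, the given norm works, under a weaker stationarity assumption (Theorem~\ref{T2}). For smooth norms this assumption has a dual characterization (Theorem~\ref{T3}).
\item A norm which works for all collections must be a Kadec--Klee norm on a reflexive space, and must be smooth if Fr\'echet normals are required (Theorem~\ref{T4}).
\end{itemize}

From now on $X$ is a real Banach space. We write $B_\delta(x)$ and $\overline B_\delta(x)$ for open and closed balls, $\B:=B_1(0)$, and $\partial^F$ for the Fr\'echet subdifferential. The cone $N^F_A(a)$ consists of all $x^*$ with $\ang{x^*,b-a}\le o(\|b-a\|)$ for $b\in A$. It is contained in $N^C_A(a)$, the polar of the Clarke tangent cone. A vector $h$ is Clarke tangent to $A$ at $a$ if, whenever $A\ni a_k\to a$ and $t_k\downarrow0$, there are $h_k\to h$ with $a_k+t_kh_k\in A$.

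A norm is \emph{smooth} (\emph{Fr\'echet smooth}) if it is G\^ateaux (Fr\'echet) differentiable off the origin. It has the \emph{Kadec--Klee property} if $u_k\to u$ weakly and $\|u_k\|\to\|u\|$ imply $\|u_k-u\|\to0$. The set $\Norms(X)$ of equivalent norms carries the metric $\sup_{u\in\B}|\nu(u)-\mu(u)|$. It is open in the complete space of continuous seminorms, so it is a Baire space. The distance and the dual norm associated with $\nu$ are $d_\nu$ and $\nu^*$.

We use four known facts.
\begin{itemize}
\item[(F1)] If a convex Lipschitz function $\psi$ has a local minimum on a closed set $C$ at $z$, then $0\in\partial\psi(z)+N^C_C(z)$. The Clarke normal cone to a product is the product of the Clarke normal cones \cite[Section 2.4]{Cla}.
\item[(F2)] If $X$ is Asplund, $\varphi:X\to\R$ is Lipschitz, $\sigma,\delta>0$ and $\varphi(y)<\inf_{\overline B_\delta(y)}\varphi+\sigma\delta$, then there are $z\in B_\delta(y)$ and $q\in\partial^F\varphi(z)$ with $\|q\|<\sigma$. This is Ekeland's principle followed by the fuzzy sum rule \cite{Fab}.
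\item[(F3)] If $X^*$ is separable or $X$ is reflexive, then the Fr\'echet smooth norms are residual in $\Norms(X)$; see \cite{FZZ} and \cite[Chapters II and VII]{DGZ}.
\item[(F4)] Consider products $V\times Y$ of separable closed subspaces $V\subset X$ and $Y\subset X^*$. A family of them is \emph{rich} if every such product is contained in a member, and the closure of the union of any increasing sequence of members is a member. Countable intersections of rich families are rich. If $X$ is Asplund and $D\subset X$ is nonempty, there is a rich family whose members have two properties. First, restriction to $V$ is an isometry of $Y$ onto $V^*$. Second, for $a\in D\cap V$, each Fr\'echet normal to $D\cap V$ at $a$ in the space $V$ is the restriction of an element of $N^F_D(a)\cap Y$. This is due to C\'uth \& Fabian \cite[Proposition 2.1 and Theorem 3.1]{CF}, applied to the indicator function of $D$.
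\end{itemize}

Structure of the paper. Section~\ref{S2} separates fixed sets. Section~\ref{S3} deduces the extremal principles for families. Section~\ref{S4} examines the assumptions on the norm.

\section{Exact generalized separation}\label{S2}

In this section $A_1,\ldots,A_n$ are nonempty closed subsets of $X$. Put
\[
f(u):=\max_{1\le i\le n}d(u,A_i),\qquad I(u):=\{i\mid d(u,A_i)=f(u)\}.
\]
By continuity, $I(u)\subset I(x)$ for all $u$ near $x$.

\begin{definition}[Exact separation: sets]\label{D2}
Points $x\in X$, $x_i\in A_i$ and vectors $x_i^*\in N^C_{A_i}(x_i)$ form an \emph{exact $\eps$-separation} of $A_1,\ldots,A_n$ with centre $x$ if they satisfy \eqref{euler} and
\begin{gather}
\sum_{i=1}^n\ang{x_i^*,x-x_i}=r:=\max_{1\le i\le n}\|x-x_i\|>0,\label{align}\\
\|x-x_i\|=d(x,A_i)\quad\text{whenever }x_i^*\ne0.\label{near}
\end{gather}
The separation is of \emph{Fr\'echet type} if $x_i^*\in N^F_{A_i}(x_i)$ for all $i$.
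\end{definition}

Since $\ang{x_i^*,x-x_i}\le r\|x_i^*\|$ for each $i$, conditions \eqref{euler} and \eqref{align} give
\begin{equation}\label{each}
\|x-x_i\|=r\quad\text{and}\quad\ang{x_i^*,x-x_i}=r\|x_i^*\|\quad\text{whenever }x_i^*\ne0.
\end{equation}
The first lemma reduces exact separation to a question of attainment.

\begin{lemma}\label{L1}
Let $0\le\alpha<\eps$, and let $x$ be a local minimizer of $f+\alpha\|\cdot-x\|$ with $f(x)>0$. Then any points $x_i\in A_i$ with $\|x-x_i\|\le f(x)$ $(i=1,\ldots,n)$ can be completed to an exact $\eps$-separation with centre $x$. It is of Fr\'echet type if the norm is Fr\'echet smooth.
\end{lemma}

\begin{proof}
Let $I:=I(x)$. For $i\in I$, $x_i$ is a nearest point of $A_i$ to $x$. Near $x$ we have $f=\max_{i\in I}d(\cdot,A_i)$. Hence $(x,(x_i)_{i\in I})$ is a local minimizer on $X\times\prod_{i\in I}A_i$ of
\[
\psi(u,(a_i)):=\max_{i\in I}\|u-a_i\|+\alpha\|u-x\|.
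\]
The subgradients of $\psi$ at this point have the form $(\sum_{i\in I}x_i^*+b^*,(-x_i^*)_{i\in I})$, where
\[
\|b^*\|\le\alpha,\qquad\sum_{i\in I}\|x_i^*\|=1,\qquad\sum_{i\in I}\ang{x_i^*,x-x_i}=f(x).
\]
By (F1), one of them satisfies $\sum_{i\in I}x_i^*+b^*=0$ and $x_i^*\in N^C_{A_i}(x_i)$. Setting $x_i^*:=0$ for $i\notin I$, we obtain \eqref{euler}, \eqref{align} and \eqref{near}.

Let the norm be Fr\'echet smooth, let $i\in I$, and let $q_i$ be its derivative at $x-x_i$. For $a\in A_i$,
\[
0\le\|x-a\|-\|x-x_i\|=-\ang{q_i,a-x_i}+o(\|a-x_i\|).
\]
Thus $q_i\in N^F_{A_i}(x_i)$, and $x_i^*=\|x_i^*\|q_i$ by \eqref{each}.
\end{proof}

We obtain attainment in two ways. The first varies the norm. Category arguments are classical in perturbed minimization and best approximation, where one varies the function, the point or the set \cite{DGZ,Cob}. Our perturbation, the distance to a finite-dimensional subspace, is borrowed from Kadec's renorming technique; cf.\ \cite[Chapter II]{DGZ}.

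\begin{lemma}[Attainment for generic norms]\label{L2}
Let $\alpha>0$. For every $\nu$ in a residual subset of $\Norms(X)$, the function
\[
\Phi_\nu(u):=\max_{1\le i\le n}d_\nu(u,A_i)+\alpha\nu(u)
\]
has a minimizer which has a $\nu$-nearest point in each $A_i$.
\end{lemma}

\begin{proof}
For $\eta>0$ define
\begin{align*}
S_\nu(\eta)&:=\{u\mid\Phi_\nu(u)<\inf\Phi_\nu+\eta\},\\
T_\nu(\eta)&:=\bigcup_{i=1}^n\{u-a\mid u\in S_\nu(\eta),\ a\in A_i,\ \nu(u-a)<d_\nu(u,A_i)+\eta\}.
\end{align*}
These sets are bounded and shrink as $\eta\downarrow0$. For a bounded set $M$, let $\chi(M)$ be the infimum of those $\gamma>0$ for which finitely many balls $B_\gamma(y)$ cover $M$. For every finite-dimensional subspace $F$ we have $\chi(M)\le\sup_{u\in M}d(u,F)$. Let $\mathcal U_m$ consist of the norms $\nu$ with $\chi(S_\nu(\eta))<1/m$ for some $\eta>0$. Define $\mathcal V_m$ in the same way using $T_\nu$.

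\emph{Both sets are open.} Fix $\nu$ and $\eta$, and let $(1-t)\nu\le\mu\le(1+t)\nu$. The same inequalities hold for the distances and for $\Phi_\nu,\Phi_\mu$. If $u\in S_\mu(\eta/2)$ and $\mu(u-a)<d_\mu(u,A_i)+\eta/2$, then
\[
\Phi_\nu(u)<\frac{(1+t)\inf\Phi_\nu+\eta/2}{1-t},\qquad
\nu(u-a)<\frac{(1+t)d_\nu(u,A_i)+\eta/2}{1-t}.
\]
As $d_\nu(u,A_i)\le\Phi_\nu(u)$, for small $t$ we get $S_\mu(\eta/2)\subset S_\nu(\eta)$ and $T_\mu(\eta/2)\subset T_\nu(\eta)$.

\emph{The set $\mathcal U_m$ is dense.} Fix $\nu$ and $\delta,\eta>0$. Choose $y\in X$ and $b_i\in A_i$ with $\max_i\nu(y-b_i)+\alpha\nu(y)<\inf\Phi_\nu+\eta$. Let $F$ be any finite-dimensional subspace containing these points, and put
\begin{equation}\label{mu}
\mu:=\nu+\delta\,d(\cdot,F).
\end{equation}
This norm is within $\delta$ of $\nu$ and equals $\nu$ on $F$. Therefore
\begin{equation}\label{mu2}
\inf\Phi_\mu<\inf\Phi_\nu+\eta,\qquad\Phi_\mu\ge\Phi_\nu+\alpha\delta\,d(\cdot,F).
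\end{equation}
It follows that $d(u,F)<2\eta/(\alpha\delta)$ on $S_\mu(\eta)$. So $\mu\in\mathcal U_m$ if $\eta$ is small.

\emph{The set $\mathcal V_m$ is dense.} By the Baire theorem it suffices to approximate a norm $\nu\in\bigcap_k\mathcal U_k$. Fix $\delta,\gamma>0$ and put $L:=\delta+\sup_\B\nu$. For some $\eta\in(0,\gamma)$, finitely many balls $B_\gamma(y_j)$ cover $S_\nu(2\eta)$. Choose $b_{ij}\in A_i$ with $\nu(y_j-b_{ij})<d_\nu(y_j,A_i)+\gamma$. Define $\mu$ by \eqref{mu} for this $\eta$, with $F$ containing also all $y_j$ and $b_{ij}$. Then $\nu\le\mu\le L\|\cdot\|$, and $S_\mu(\eta)\subset S_\nu(2\eta)$ by \eqref{mu2}.

Take $u$, $i$ and $a$ as in the definition of $T_\mu(\eta)$, and $j$ with $\|u-y_j\|<\gamma$. Then
\begin{align*}
d_\nu(u,A_i)+\delta\,d(u-a,F)&\le\mu(u-a)<\mu(u-b_{ij})+\gamma\\
&\le\nu(y_j-b_{ij})+(L+1)\gamma<d_\nu(u,A_i)+2(L+1)\gamma.
\end{align*}
Hence $\chi(T_\mu(\eta))\le2(L+1)\gamma/\delta$, and $\mu\in\mathcal V_m$ if $\gamma$ is small.

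Now let $\nu\in\bigcap_m(\mathcal U_m\cap\mathcal V_m)$. A minimizing sequence for $\Phi_\nu$ lies eventually in each $S_\nu(\eta)$. It is therefore totally bounded, and a subsequence converges to a minimizer $x$. If $a_k\in A_i$ and $\nu(x-a_k)\to d_\nu(x,A_i)$, then $x-a_k$ lies eventually in each $T_\nu(\eta)$. So a subsequence of $(a_k)$ converges to a nearest point.
\end{proof}

The second way keeps the norm and moves the centre.

\begin{definition}\label{D3}
We call $X$ \emph{asymptotically smooth} if, for every weakly null sequence $(w_k)$,
\begin{equation}\label{omega}
\omega(s):=\sup_{\|v\|=1}\limsup_{k\to\infty}\|v+sw_k\|-1=o(s)\quad\text{as }s\downarrow0.
\end{equation}
\end{definition}

The function $\omega$ is Lipschitz and may depend on the sequence. Condition \eqref{omega} is implied by asymptotic uniform smoothness \cite{JLPS}. In particular it holds in uniformly smooth spaces, in finite-dimensional spaces, and in $\ell^p$-sums of finite-dimensional spaces for $1<p<\infty$.

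Recall that $A$ is \emph{approximatively compact at} $x$ if every sequence $a_k\in A$ with $\|x-a_k\|\to d(x,A)$ has a convergent subsequence.

\begin{lemma}[Attainment in the given norm]\label{L3}
Let $X$ be reflexive and asymptotically smooth, with the Kadec--Klee property. Let $\eps>0$, let $f>0$ on an open set $U$, and suppose that
\[
G:=\{u\in U\mid\|p\|<\eps\text{ for some }p\in\partial^Ff(u)\}\ne\emptyset.
\]
If $x$ minimizes the cardinality of $I(x)$ over $G$, then $A_j$ is approximatively compact at $x$ for every $j\in I(x)$.
\end{lemma}

\begin{proof}
Put $r:=f(x)$. Take $p\in\partial^Ff(x)$ and $\sigma\in(0,1)$ with $\|p\|+\sigma<\eps$. Suppose that $j\in I(x)$, $a_k\in A_j$, $\|x-a_k\|\to r$, and no subsequence of $(a_k)$ converges. We find a point $z\in G$ with $I(z)\subset I(x)\setminus\{j\}$.

By reflexivity we may assume that $a_k\to a$ weakly. The Kadec--Klee property gives $c:=r-\|x-a\|\in(0,r]$. The sequence $w_k:=a_k-a$ is weakly null, and we may assume $\|w_k\|\le3r$. Let $\omega$ be given by \eqref{omega}. For $s\in(0,1)$ we have $x+sw_k-a_k=(1-s)(x-a_k)+s(x-a)$, so
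\begin{equation}\label{down}
\limsup_kd(x+sw_k,A_j)\le r-cs.
\end{equation}
If $i\in I(x)$, $b\in A_i$ and $t:=\|x-b\|$, then $\limsup_k\|x+sw_k-b\|\le t+t\omega(s/t)$. Taking $t$ arbitrarily close to $r$ gives
\begin{equation}\label{up}
\limsup_kd(x+sw_k,A_i)\le r+r\omega(s/r)\qquad(i\in I(x)).
\end{equation}

Put $\delta:=cs/4$, $W:=\overline B_{4rs}(x)$ and $\varphi:=f-\ang{p,\cdot-x}$. Since $\delta$ is proportional to $s$, we can fix $s$ so small that $W\subset U$, $I(u)\subset I(x)$ for $u\in W$, and
\[
\inf_W\varphi\ge r-\sigma\delta/4,\qquad r\omega(s/r)<\sigma\delta/4.
\]
By \eqref{down} and \eqref{up}, for large $k$ the point $y:=x+sw_k$ satisfies
\[
|\ang{p,y-x}|<\sigma\delta/4,\qquad f(y)<r+\sigma\delta/4,\qquad d(y,A_j)<r-3\delta.
\]
We have $\overline B_\delta(y)\subset W$ and $\varphi(y)<r+\sigma\delta/2<\inf_W\varphi+\sigma\delta$. By (F2) there are $z\in B_\delta(y)$ and $q\in\partial^F\varphi(z)$ with $\|q\|<\sigma$. Then $p+q\in\partial^Ff(z)$, so $z\in G$. Finally,
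\[
f(z)\ge f(y)-\delta\ge r-\sigma\delta/2-\delta>r-2\delta>d(z,A_j).
\]
Thus $I(z)\subset I(x)\setminus\{j\}$, contradicting the choice of $x$.
\end{proof}

\begin{corollary}\label{C1}
In the setting of Lemma~\ref{L3}, there are points $x_i\in A_i$ with $\|x-x_i\|\le f(x)$, and any such points can be completed to an exact $\eps$-separation with centre $x$. If the norm is also smooth, then it is Fr\'echet smooth and the separation is of Fr\'echet type.

The assumptions on $U$ hold with $U=\rho\B$ if $\bigcap_iA_i\cap\rho\B=\emptyset$ and $\max_id(0,A_i)<\eps\rho$.
\end{corollary}

\begin{proof}
The points exist by Lemma~\ref{L3} for $i\in I(x)$, and because $d(x,A_i)<f(x)$ for the other indices. If $p\in\partial^Ff(x)$ and $\|p\|<\alpha<\eps$, then Lemma~\ref{L1} applies. The last assertion is (F2) with $y=0$.

Suppose the norm has G\^ateaux derivative $q$ at a unit vector $v$ but is not Fr\'echet differentiable there. Then there are $\gamma>0$, $t_k\downarrow0$ and unit vectors $h_k$ with $\|v+t_kh_k\|\ge1+t_k\ang{q,h_k}+\gamma t_k$. We may assume that $h_k\to h$ weakly. By convexity the inequality persists when $t_k$ is replaced by any $s\ge t_k$. Using \eqref{omega} with $w_k:=h_k-h$, we get
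\[
1+s\ang{q,h}+\gamma s\le\tfrac12\|v+2sh\|+\tfrac12\limsup_k\|v+2sw_k\|\le1+s\ang{q,h}+o(s),
\]
which is impossible.
\end{proof}

\section{Exact extremal principle for a collection of families of sets}\label{S3}

Throughout this section $\Xi_1,\ldots,\Xi_n$ are families of closed subsets of $X$. All properties of the collection are understood at a fixed point $\bx$ and with respect to fixed sets $\Omega_1,\ldots,\Omega_n$.

\begin{definition}[Exact separation: families of sets]\label{D4}
The collection has the \emph{exact Clarke separation property} if, for every $\eps>0$, there are data \eqref{data} and $x_i^*\in N^C_{A_i}(x_i)$ satisfying \eqref{euler} and
\begin{gather*}
\sum_{i=1}^n\ang{x_i^*,x+\bx_i-x_i}=\max_{1\le i\le n}\|x+\bx_i-x_i\|>0,\\
\|x+\bx_i-x_i\|=d(x+\bx_i,A_i)\quad\text{whenever }x_i^*\ne0.
\end{gather*}
The \emph{exact Fr\'echet separation property} is defined with $N^F$ in place of $N^C$.
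\end{definition}

These relations say that $x$, $x_i-\bx_i$ and $x_i^*$ form an exact $\eps$-separation of the sets $A_i-\bx_i$. The next theorem is our main result.

\begin{theorem}[Exact extremal principle]\label{T1}
Let $\{\Xi_1,\ldots,\Xi_n\}$ be approximately stationary, and let $\kappa\in(0,1)$.
\begin{enumerate}
\item The collection has the exact Clarke separation property in $(X,\nu)$ for a residual set of norms $\nu\in\Norms(X)$. In particular, this holds for some $\nu$ with $\kappa\|\cdot\|\le\nu\le\|\cdot\|$.
\item If $X$ is Asplund, the collection has the exact Fr\'echet separation property in $(X,\nu)$ for some norm $\nu$ with $\kappa\|\cdot\|\le\nu\le\|\cdot\|$. If $X$ is reflexive or $X^*$ is separable, it has this property for a residual set of norms.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m\in\N$, apply Definition~\ref{D1}\,(ii) with $\eps=m^{-2}$. This gives $\rho_m\in(0,m^{-2})$, points $\bx_i^m\in\Omega_i$ tending to $\bx$, and sets $A_i^m\in\Xi_i$ such that $D_i^m:=A_i^m-\bx_i^m$ satisfy
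\begin{equation}\label{Dm}
\max_id(0,D_i^m)<\rho_m/m^2,\qquad\bigcap_iD_i^m\cap\rho_m\B=\emptyset.
\end{equation}
It suffices to prove the following for the norms in question.
\begin{itemize}
\item[$(*)$] For all large $m$, the sets $D_1^m,\ldots,D_n^m$ have an exact $(2/m)$-separation in the norm $\nu$, whose centre $x^m$ and points $a_i^m\in D_i^m$ tend to $0$.
\end{itemize}
Indeed, the points $x_i:=a_i^m+\bx_i^m$ then satisfy Definition~\ref{D4} for large $m$.

(i) Let $\mathcal R$ be the intersection over $m$ of the residual sets given by Lemma~\ref{L2} for $D_1^m,\ldots,D_n^m$ and $\alpha=1/m$. Fix $\nu\in\mathcal R$ and $C$ with $C^{-1}\|\cdot\|\le\nu\le C\|\cdot\|$. Put $f_m:=\max_id_\nu(\cdot,D_i^m)$. Let $x^m$ be a minimizer of $f_m+\nu/m$ with $\nu$-nearest points $a_i^m\in D_i^m$. Comparison with the origin gives
\[
f_m(x^m)+\nu(x^m)/m<C\rho_m/m^2.
\]
Hence $x^m\to0$ and $a_i^m\to0$. For $m\ge C^2$ we also get $\|x^m\|<\rho_m$, so $f_m(x^m)>0$ by \eqref{Dm}. By the triangle inequality, $x^m$ minimizes $f_m+\nu(\cdot-x^m)/m$. Lemma~\ref{L1} in $(X,\nu)$ now gives $(*)$. The set of norms between $\kappa\|\cdot\|$ and $\|\cdot\|$ has nonempty interior, so it meets every residual set.

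(ii) If $\nu\in\mathcal R$ is Fr\'echet smooth, these separations are of Fr\'echet type. With (F3), this settles the case where $X$ is reflexive or $X^*$ is separable.

Let $X$ be any Asplund space. Intersect the rich families given by (F4) for all the sets $D_i^m$. In the intersection choose an increasing sequence $V_k\times Y_k$ such that, for all $i,m$ and all $y$ in a countable dense subset of $V_k$, the space $V_{k+1}$ contains a minimizing sequence for $d(y,D_i^m)$. The closure $V\times Y$ of the union belongs to all these rich families. By continuity of distances,
\begin{equation}\label{dist}
d(y,D_i^m)=d(y,D_i^m\cap V)\qquad(y\in V).
\end{equation}
So the sets $D_i^m\cap V$ satisfy \eqref{Dm} in $V$, and $V^*$ is separable. The argument above used only \eqref{Dm}. It therefore gives a norm $\nu_0$ on $V$ with $\kappa\|\cdot\|\le\nu_0\le\|\cdot\|$ for which these sets satisfy $(*)$, with separations of Fr\'echet type. Define
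\[
\nu(u):=\inf_{y\in V}\big(\nu_0(y)+\|u-y\|\big)\qquad(u\in X).
\]
This is a norm with $\kappa\|\cdot\|\le\nu\le\|\cdot\|$, and $\nu=\nu_0$ on $V$. Its dual norm is $\nu^*(x^*)=\max\{\|x^*\|,\nu_0^*(x^*|_V)\}$. For $x^*\in Y$ we have $\|x^*\|=\|x^*|_V\|\le\nu_0^*(x^*|_V)$, and so
\begin{equation}\label{dual}
\nu^*(x^*)=\nu_0^*(x^*|_V)\qquad(x^*\in Y).
\end{equation}
For $x\in V$ and any set $D$, we have $d_\nu(x,D)=\inf_{y\in V}(\nu_0(x-y)+d(y,D))$. Thus \eqref{dist} gives
\begin{equation}\label{dist2}
d_\nu(x,D_i^m)=d_{\nu_0}(x,D_i^m\cap V)\qquad(x\in V).
\end{equation}
Use (F4) to extend the normals found in $V^*$ to elements of $N^F_{D_i^m}(a_i^m)\cap Y$. Their sum lies in $Y$, so \eqref{dual} preserves \eqref{euler}. Condition \eqref{align} involves only vectors of $V$, and \eqref{dist2} preserves \eqref{near}. This proves $(*)$ in $(X,\nu)$, with separations of Fr\'echet type.
\end{proof}

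\begin{remark}
Theorem~\ref{T1} implies Theorem~\ref{T0}. Take $\kappa\in(\tau,1)$ and apply Definition~\ref{D4} in $(X,\nu)$ with $\kappa\eps$ in place of $\eps$. Then \eqref{data} holds in the original norm. Since $\kappa\nu^*\le\|\cdot\|\le\nu^*$ on $X^*$, the number $s:=\sum_i\|x_i^*\|$ lies in $[\kappa,1]$. The normals $x_i^*/s$ satisfy \eqref{euler}. With $v_i:=x+\bx_i-x_i$, they also satisfy
\[
\sum_i\ang{x_i^*/s,v_i}=s^{-1}\max_i\nu(v_i)\ge\kappa\max_i\|v_i\|>\tau\max_i\|v_i\|.
\]
\end{remark}

When the norm is kept fixed, a weaker assumption on the collection is enough.

\begin{definition}[Metric stationarity]\label{D5}
The collection is \emph{metrically stationary} if, for every $\eps>0$, there are $\bx_i\in\Omega_i\cap B_\eps(\bx)$, $A_i\in\Xi_i$ and $x\in\eps\B$ such that the function
\begin{equation}\label{f}
f:=\max_{1\le i\le n}d(\cdot,D_i),\qquad D_i:=A_i-\bx_i,
\end{equation}
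satisfies $0<f(x)<\eps$, and $x$ is a local minimizer of $f+\eps\|\cdot-x\|$.
\end{definition}

Approximate stationarity implies metric stationarity. Indeed, for $\eps<1$, Definition~\ref{D1}\,(ii) gives $f(0)<\eps\rho$ and $f>0$ on $\rho\B$. Ekeland's principle gives a minimizer $x$ of $f+\eps\|\cdot-x\|$ with $f(x)+\eps\|x\|\le f(0)$. Hence $\|x\|<\rho$ and $0<f(x)<\eps$. The converse is false.

\begin{example}
In the Euclidean plane let $A:=\{(s,t)\mid t\ge s^2\}$, $\Xi_1:=\{A\}$, $\Xi_2:=\{-A\}$, $\bx:=0$ and $\Omega_i:=\{0\}$. The pair is not approximately stationary, since both sets contain $0$. At $x=(s,0)$, $s\ne0$, the two distances are equal and positive. Their gradients tend to $(0,-1)$ and $(0,1)$ as $s\to0$. The mean of the gradients is a subgradient of the convex function $f$ at $x$ and tends to $0$. So the pair is metrically stationary.
\end{example}

\begin{theorem}[Exact extremal principle in the given norm]\label{T2}
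Let $X$ be reflexive and asymptotically smooth, with the Kadec--Klee property. Then every metrically stationary collection has the exact Clarke separation property. If the norm is also smooth, it has the exact Fr\'echet separation property.
\end{theorem}

\begin{proof}
Apply Definition~\ref{D5} with $\eps/3$, and call the resulting point $y$. It belongs to the open set
\[
U:=\{u\mid\|u\|<\eps/3,\ 0<f(u)<\eps/3\}.
\]
For small $\delta$ we have $B_\delta(y)\subset U$ and $f(y)<\inf_{\overline B_\delta(y)}f+\eps\delta$. By (F2), the set $G$ of Lemma~\ref{L3} is nonempty. Corollary~\ref{C1} gives an exact $\eps$-separation of $D_1,\ldots,D_n$ of the required type, with centre $x\in U$ and points $a_i\in D_i$ satisfying $\|x-a_i\|\le f(x)$. The points $x_i:=a_i+\bx_i$ satisfy $\|x_i-\bx\|\le f(x)+\|x\|+\|\bx_i-\bx\|<\eps$.
\end{proof}

The proof allows any choice of the nearest points. Keeping this information in the statement makes it reversible. This gives a counterpart for families of the extended extremal principle in \cite{Kru}.

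\begin{theorem}[Dual characterization]\label{T3}
Let $X$ be as in Theorem~\ref{T2}, with a smooth norm. The collection is metrically stationary if and only if, for every $\eps>0$, there are $\bx_i\in\Omega_i\cap B_\eps(\bx)$, $A_i\in\Xi_i$ and $x\in\eps\B$ such that, in the notation \eqref{f},
\begin{enumerate}
\item $0<f(x)<\eps$, and $D_i$ is approximatively compact at $x$ for all $i\in I(x)$;
\item any points $a_i\in D_i$ with $\|x-a_i\|\le f(x)$ can be completed to an exact $\eps$-separation of Fr\'echet type with centre $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{L3} and Corollary~\ref{C1}, the centre found in the proof of Theorem~\ref{T2} satisfies (i) and (ii).

Conversely, assume (i) and (ii), and put $r:=f(x)$ and $I:=I(x)$. Suppose that $x$ is not a local minimizer of $f+\eps\|\cdot-x\|$. Then there are $u_k\to x$ and $a_i^k\in D_i$ $(i\in I)$ with $\|u_k-a_i^k\|<r-\eps\|u_k-x\|$. Hence $\|x-a_i^k\|\to r$, and by (i) we may assume that $a_i^k\to a_i$. Let $q_i^k$ and $q_i$ be the derivatives of the norm at $x-a_i^k$ and $x-a_i$. The norm is Fr\'echet smooth, so its derivative is continuous and $q_i^k\to q_i$. By convexity,
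\begin{equation}\label{desc}
\ang{q_i^k,u_k-x}\le\|u_k-a_i^k\|-\|x-a_i^k\|<-\eps\|u_k-x\|\qquad(i\in I).
\end{equation}
For $i\notin I$ choose $a_i\in D_i$ with $\|x-a_i\|<r$. Take the normals given by (ii). By \eqref{each}, they vanish for $i\notin I$, and $x_i^*=\lambda_iq_i$ for $i\in I$, where $\lambda_i\ge0$ and $\sum_{i\in I}\lambda_i=1$. By \eqref{desc}, $\|\sum_{i\in I}\lambda_iq_i^k\|>\eps$. In the limit $\|\sum_ix_i^*\|\ge\eps$, contradicting \eqref{euler}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorems~\ref{T2} and \ref{T3} apply to every uniformly convex and uniformly smooth space. In a Hilbert space, \eqref{each} gives the normals explicitly: $x_i^*=\lambda_i(x+\bx_i-x_i)/r$, where the $\lambda_i$ are convex weights and $r$ is the common distance.
\item The norm in Theorem~\ref{T1} depends on the collection. A superreflexive space has an equivalent norm which is uniformly convex and uniformly smooth \cite[Chapter IV]{DGZ}, and such a norm serves all collections at once. By Theorem~\ref{T4} below, a nonreflexive space has no norm serving all collections.
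\item In all the proofs, the separated sets $A_i$ and the points $\bx_i$ are those supplied by the stationarity assumption.
\end{enumerate}
\end{remark}

\section{Necessity of the assumptions on the norm}\label{S4}

The next theorem shows that the change of norm in Theorem~\ref{T1} cannot be omitted. For Fr\'echet normals this is so even in the plane. The Kadec--Klee part adapts the idea of Konyagin's example \cite{Kon,BF}.

\begin{theorem}\label{T4}
Suppose that every pair of families of closed subsets of $X$ which is extremal at $0$ has the exact Clarke separation property at $0$ with respect to $\{\{0\},\{0\}\}$. Then $X$ is reflexive and has the Kadec--Klee property. If every such pair has the exact Fr\'echet separation property, then the norm is also smooth.
\end{theorem}

\begin{proof}
Let $K$ be a closed cone, and let $A$ be a nonempty closed set disjoint from $K$. The families $\{tA\mid t>0\}$ and $\{K\}$ form an extremal pair at $0$. After rescaling, the hypothesis gives an exact $\eps$-separation of $A_1:=A$ and $A_2:=K$ for every $\eps\in(0,1)$. By \eqref{euler}, both normals are nonzero, so \eqref{near} and \eqref{each} apply to both indices. We use three choices of $A$ and $K$.

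\emph{Reflexivity.} For $p\in X^*$ of norm one, take $K:=\{p\le0\}$ and $A:=\{p\ge1\}$. Then $x_2^*$ is a positive multiple of $p$, so $p$ attains its norm by \eqref{each}. By James' theorem, $X$ is reflexive.

\emph{The Kadec--Klee property.} If it fails, there are $\delta>0$ and unit vectors $z_k,z$ with $z_k\to z$ weakly and $\|z_k-z\|\ge2\delta$. Take unit functionals $p$ and $g_k$ with $\ang{p,z}=1$ and $\ang{g_k,z_k-z}\ge2\delta$. We may assume that $g_k\to g$ weakly. Then $q_k:=g_k-g$ is weakly null and $\liminf_k\ang{q_k,z_k}\ge2\delta$. Put
\[
K:=\{p\le0\},\qquad A:=\bigcup_k\{p\ge2+1/k,\ q_k\ge\delta\}.
\]
A ball of radius $\delta/4$ meets only finitely many terms of the union, so $A$ is closed. If $\ang{p,u}>1$, then $u+z_k\in A$ for large $k$, and so $d(u,A)\le1$.

For an exact separation we have $r=d(x,K)=\ang{p,x}$ and $2<\ang{p,x_1}\le\ang{p,x}+r=2r$. Hence $\ang{p,x}>1$ and $d(x,A)\le1<r$. This contradicts \eqref{near}.

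\emph{Smoothness.} If it fails, some unit vector $z$ has two norming functionals $p\pm3q$ with $q\ne0$. Then $\ang{p,z}=1$ and $\ang{q,z}=0$, so $p$ and $q$ are linearly independent. Also $\|p+tq\|=1$ for $|t|\le3$. If $|t|<3$ and $p+tq$ attains its norm at $v$, then both $p\pm3q$ do so, and hence $\ang{q,v}=0$. Put
\[
K:=\{p\le|q|\},\qquad A:=\{p\ge1+2|q|\}.
\]
The cone $K$ is the union of the half-spaces $\{p\pm q\le0\}$. It has no nonzero Fr\'echet normal at a point where $q=0$. Changing the sign of $q$ if needed, we therefore have $\ang{q,x_2}>0$ and $x_2^*=\lambda(p-q)$ with $\lambda\in(0,1)$.

The set $A$ is convex, and $x_1^*=-(1-\lambda)(p-tq)$ with $|t|\le2$, where $t=2$ if $\ang{q,x_1}>0$. By \eqref{each}, $\ang{q,x_1}=\ang{q,x}=\ang{q,x_2}>0$. So $x_1^*+x_2^*$ lies on the segment joining $p-q$ and $-(p-2q)$. This segment has positive distance from $0$, which contradicts \eqref{euler} for small $\eps$.
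\end{proof}

Theorems~\ref{T2} and \ref{T4} combine as follows.

\begin{corollary}\label{C2}
Let $X$ be asymptotically smooth. All approximately stationary collections of families of closed sets have the exact Clarke separation property if and only if $X$ is reflexive and has the Kadec--Klee property. They all have the exact Fr\'echet separation property if and only if, in addition, the norm is smooth.
\end{corollary}

In the spaces of Theorem~\ref{T2}, nonempty closed sets with no common point have an exact $\eps$-separation for every $\eps>0$, by Corollary~\ref{C1}. For this statement about fixed sets, the Kadec--Klee property is needed even if the nearest point condition \eqref{near} is dropped.

\begin{proposition}\label{P1}
Let $X$ be reflexive without the Kadec--Klee property. Then there are $\eps>0$ and nonempty closed sets $A_1,A_2,A_3$ with no common point such that \eqref{euler} and \eqref{align} have no solution with $x\in X$, $x_i\in A_i$ and $x_i^*\in N^C_{A_i}(x_i)$.
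\end{proposition}

\begin{proof}
The set $A_1$ will be an infinite chain of convex sets along which the distance from points near $0$ keeps decreasing. The other two sets will keep $x$ near $0$.

\emph{Parameters.} Rescaling the vectors $z_k$ of the previous proof gives a unit functional $p$ and a sequence with $\ang{p,z_k}=1$, $\|z_k\|\le2$ and $\|z_k\|\to1$, which has no convergent subsequence. Some subsequence is $3\delta$-separated for some $\delta\in(0,1)$. Only finitely many of its terms lie within $\delta$ of a given finite-dimensional subspace. So we may assume that each $z_k$ is at distance at least $\delta$ from the span of its predecessors. Put $\gamma:=\delta^2/56$ and $\theta:=\gamma/5$.

The closed unit ball of a reflexive space has a strongly exposed point $e$ \cite[Chapter 5]{Phe}. Consequently,
\begin{equation}\label{e}
\sup\{\|u\|\mid\max\|e\pm u\|\le1+t\}\to0\quad\text{as }t\downarrow0.
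\end{equation}
Choose $\beta\in(0,\theta)$ such that this supremum is at most $\theta$ for $t=3\beta$. Put $h_k:=3^{-k}\beta$. Passing to a further subsequence, assume that $\|z_{k+1}\|\le1+\gamma h_k/10$.

\emph{The sets.} Let $C_k$ consist of all $a$ such that, for some $s\in[0,1]$,
\begin{equation}\label{Ck}
\|a-z_{k+1}-s(z_k-z_{k+1})\|\le(1+2s)\gamma,\qquad\ang{p,a}\ge1+(1+s)h_k.
\end{equation}
This set is closed and convex. Define
\[
A_1:=\bigcup_kC_k,\qquad A_2:=\{(1-\beta)e\},\qquad A_3:=-A_2.
\]
If $l\ge k+2$ and $t\in[0,1]$, the distance from $(1-t)z_l+tz_{l+1}$ to $[z_k,z_{k+1}]$ is at least $\max\{t\delta,\delta-4t\}\ge\delta^2/8=7\gamma$. Hence $C_k$ and $C_l$ are at least $\gamma$ apart, and $A_1$ is closed.

Taking $s=1$ in the definition of $C_{k+1}$ shows that it contains the open set
\[
O_k:=\{a\mid\|a-z_{k+1}\|<3\gamma,\ \ang{p,a}>1+2h_{k+1}\}.
\]
For $\|u\|\le\theta$ put $b_k(u):=u+(1+h_k-\ang{p,u})z_{k+1}$. Then $\ang{p,b_k(u)}=1+h_k$ and $\|b_k(u)-z_{k+1}\|\le5\theta=\gamma$. So $b_k(u)\in C_k\cap O_k\subset C_k\cap C_{k+1}$.

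\emph{There is no solution.} Suppose that \eqref{euler} and \eqref{align} hold. Let $k$ be the least index with $x_1\in C_k$. Every $a\in A_1$ near $x_1$ lies in $C_k\cup C_{k+1}$, so the segment $[a,b_k(u)]$ lies in $A_1$. Thus $b_k(u)-x_1$ is Clarke tangent to $A_1$ at $x_1$, and
\begin{equation}\label{b}
\ang{x_1^*,b_k(u)-x_1}\le0\qquad(\|u\|\le\theta).
\end{equation}
We have $\|b_k(0)\|\le1+\beta$. Also $\|x\pm(1-\beta)e\|\le r$, so $\|x\|\le r$. By \eqref{euler}, \eqref{align} and \eqref{b} with $u=0$,
\begin{equation}\label{r}
(1-\eps)r\le(1+\beta)\|x_1^*\|+(1-\beta)(\|x_2^*\|+\|x_3^*\|).
\end{equation}

Suppose first that $x_1^*=0$. Then $r\le(1-\beta)/(1-\eps)$, and $\|e\pm x/(1-\beta)\|\le1/(1-\eps)$. For small $\eps$ we get $r<1-\beta/2$ and, by \eqref{e}, $\|x\|<\beta/2$. This contradicts $1\le\|x_1\|\le r+\|x\|$.

Suppose now that $x_1^*\ne0$. For small $\eps$, \eqref{r} gives $r\le1+2\beta$. Hence $\|e\pm x\|\le1+3\beta$ and $\|x\|\le\theta$. By \eqref{each} and \eqref{b} with $u=x$, we have $\|x_1-x\|\le\|b_k(x)-x\|$. If $s$ corresponds to $x_1$ in \eqref{Ck}, then
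\[
1+(1+s)h_k-\ang{p,x}\le\|b_k(x)-x\|\le1+h_k-\ang{p,x}+\gamma h_k/5.
\]
Therefore $s\le\gamma/5$ and $\|x_1-z_{k+1}\|\le\gamma+6s<3\gamma$. So $x_1\in O_k$ is an interior point of $A_1$, which forces $x_1^*=0$. This is again a contradiction. In both cases the required smallness of $\eps$ depends only on $e$ and $\beta$.
\end{proof}

Asymptotic smoothness cannot be dropped from Corollary~\ref{C1} either.

\begin{example}
Let $X:=\ell^2\times\R$ with $\|(h,t)\|:=\|h\|_2+|t|$. This space is reflexive and has the Kadec--Klee property. With $(e_k)$ the standard basis, let
\[
A_1:=\{(0,1)\},\qquad A_2:=\{(0,-1)\},\qquad A_3:=\{((1+1/k)e_k,0)\mid k\in\N\}.
\]
For $x=(h,t)$ we have $d(x,A_3)\le|t|+(1+\|h\|_2^2)^{1/2}$, so $f(x)=1+|t|+\|h\|_2$. In an exact separation, $r=f(x)$ by \eqref{near} and \eqref{each}. If $h=0$, no point of $A_3$ is within distance $r$ of $x$. If $h\ne0$, then $d(x,A_3)<r$, so $x_3^*=0$. By \eqref{each}, the $\ell^2$-component of $x_1^*+x_2^*$ is then $h/\|h\|_2$. Thus these sets have no exact $\eps$-separation with $\eps\le1$.
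\end{example}

We do not claim that asymptotic smoothness is necessary. Outside this class, Theorem~\ref{T4} gives only necessary conditions on a norm serving all collections. In particular, we do not know whether every reflexive space has such a norm.

\end{document}
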